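# A FIXED POINT PRINCIPLE BETWEEN NADLER AND BROUWER, AND SPECTRAL THRESHOLDS FOR VARIATIONAL INEQUALITIES WITH NONCONVEX MULTIVALUED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quasivariational inequalities with Lipschitz data having nonconvex closed bounded values are usually solved by Nadler's method, which requires a smallness condition in every direction. For uniformly bounded constraint sets, we prove that the smallness condition of Liu, Ume and Kang is needed only along a closed hyperplane. A projection algorithm damped in the remaining direction then converges strongly from every starting point. More generally, a subspace of codimension $k$ suffices for existence if all nonempty intersections of the values with open balls below a fixed radius are $(k-2)$-connected. No compactness is assumed. For a strongly monotone self-adjoint operator on a bounded closed convex set, this determines the critical Lipschitz constant of such multivalued perturbations: it is the $(k+1)$-st min-max value of the operator on the space of directions of the set. For arbitrary closed bounded values it is therefore the second min-max value, whereas the contraction principle stops at the first.

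**AMS Subject Classification:** 47J20, 49J40, 47H10, 54C65

**Key Words:** completely generalized quasivariational inequality, multivalued contraction, nonconvex values, projection method, min-max values

## 1. Introduction

Two methods dominate the existence theory of variational inequalities with multivalued data. The topological method rests on the theorems of Kakutani [9] and Eilenberg-Montgomery [6]; see Chan-Pang [5]. It needs no small constants, but it needs compactness and convex or acyclic values. The metric method rests on Nadler's theorem [13] and was used by Huang [8], Noor [15] and Liu-Ume-Kang [10], among others. It accepts arbitrary closed bounded values and produces algorithms, but strong monotonicity must dominate the Lipschitz constants in every direction. Nesterov-Scrimali [14] and Wachsmuth [20] improved the smallness conditions for single-valued data, and Rieger-Weth [17] treated convex-valued inclusions under a one-sided condition. These conditions also concern all directions.

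We ask how far solvability really extends when the values are not convex. Consider the problem of finding $u\in K$ and $y\in Bu$ with $\langle Fu-y,v-u\rangle\ge0$ for all $v\in K$. Here $K$ is bounded, closed and convex, $F$ is self-adjoint and strongly monotone, and $B$ has closed bounded values and Hausdorff Lipschitz constant $\beta$. Let $\Lambda_1\le\Lambda_2\le\cdots$ be the min-max values of $F$ on the closed span of $K-K$. The contraction argument requires $\beta<\Lambda_1$. Theorem 3.4 gives the true thresholds, for each such $K$ and $F$:

| Nonempty intersections of the values with small open balls | Critical value of $\beta$ |
|---|---|
| arbitrary | $\Lambda_2$ |
| path connected | $\Lambda_3$ |
| $(k-2)$-connected | $\Lambda_{k+1}$ |

Below the critical value every such problem is solvable, and above it some problem is not. At the critical value we prove solvability for compact values.

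The existence statements come from a fixed point principle, Theorem 3.1, which allows $k$ directions with no smallness at all. We apply it to the completely generalized quasivariational inequality of [10] with uniformly bounded constraint sets (Theorem 3.2). For $k=1$, where the values are arbitrary closed bounded sets, we also obtain a strongly convergent algorithm (Theorem 3.3).

The closest earlier results are those on fixed point sets of multivalued contractions by Ricceri [16], Rybiński [18], Bressan-Cellina-Fryszkowski [4] and Górniewicz-Marano-Ślosarski [7]. They assume convex values, decomposable values or a selection property, and Lemma 3.3 follows their method. Combining a contraction with a topological fixed point theorem is classical for single-valued mappings; see Avramescu [3] and, for the related Lyapunov-Schmidt reduction, Amann [2]. A direct combination with Michael's selection theorem [12] over a $k$-dimensional ball would need connectedness up to dimension $k-1$. That loses one eigenvalue and excludes arbitrary closed values. We select only over spheres and move between them by adaptive steps, so that completeness replaces compactness.

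## 2. Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space and $Y$ is a real Banach space. We write $U(y,a)$ for an open ball, $S^i$ for the unit sphere of $\mathbb R^{i+1}$, $CB(Y)$ for the nonempty closed bounded subsets of $Y$, and $\mathcal H$ for the Hausdorff metric. A multivalued mapping is *H-Lipschitz* if it is Lipschitz for $\mathcal H$. The nonempty closed convex subsets of $H$ form $CC(H)$, and $P_K$ is the metric projection onto $K\in CC(H)$.

Let $g,h,A:H\to H$, $B,C,D:H\to CB(H)$, $K:H\to CC(H)$, $N:H^3\to H$ and $f\in H$. The completely generalized quasivariational inequality of [10] asks for $u\in H$, $y\in Bu$, $z\in Cu$, $w\in Du$ with $gu\in K(w)$ and
$$\langle hgu-N(Au,y,z)+f,\;v-gu\rangle\ge0\quad\text{for all }v\in K(w).\tag{2.1}$$
As in the theorems of [10], $A$ is single-valued.

### Special Case

Take $g=I$, $h=0$, $f=0$, $A=F$, $N(x,y,z)=y-x$, $C=D=\{0\}$ and a constant set $K$. Then (2.1) asks for $u\in K$ and $y\in Bu$ with
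$$\langle Fu-y,\;v-u\rangle\ge0\quad\text{for all }v\in K.\tag{2.2}$$

**Definition 2.1.** Let $H_0$ be a closed subspace of $H$. A Lipschitz, H-Lipschitz or strong monotonicity estimate holds *along $H_0$* if it holds for all pairs $u,v$ with $u-v\in H_0$. Likewise, $A$ is *relaxed Lipschitz along $H_0$* with constant $\tau$ if
$$\langle N(Au,y,z)-N(Av,y,z),u-v\rangle\le-\tau\|u-v\|^2$$
for all such pairs and all $y,z\in H$. We denote by $P_0$ and $P_1$ the orthogonal projections onto $H_0$ and $H_0^\perp$.

**Definition 2.2.** Let $k\ge1$ be an integer and $c\ge1$. A mapping with values in $CB(Y)$ is *of class $(k,c)$* if there is a radius $r\in(0,\infty)$ with the following property. For every value $E$, every $y\in Y$, $0<a<r$ and $0\le i\le k-2$, each continuous map $S^i\to E\cap U(y,a)$ extends to a continuous map of the unit ball of $\mathbb R^{i+1}$ into $E\cap U(y,ca)$.

Class $(k,c)$ implies class $(k',c)$ for $1\le k'\le k$. We note the following cases.

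- Every mapping into $CB(Y)$ is of class $(1,1)$.
- A mapping with convex values is of class $(k,1)$ for every $k$.
- Class $(k,1)$ means that the nonempty intersections of the values with small open balls are $(k-2)$-connected. Conditions of this kind come from approximation theory; see [1].
- If any two points $y,y'$ of each value are joined within it by a path of diameter at most $\ell\|y-y'\|$, the mapping is of class $(2,1+2\ell)$.

**Definition 2.3.** For $K\in CC(H)$, let $H_K$ be the closed linear span of $K-K$. The *min-max values* of a bounded self-adjoint operator $F$ relative to $K$ are
$$\Lambda_j=\inf_{V\subset H_K,\ \dim V=j}\ \max_{v\in V,\ \|v\|=1}\langle Fv,v\rangle ,$$
with $\Lambda_j=\infty$ if $j>\dim H_K$.

## 3. Main Results

For $\rho>0$, $u\in H$ and $\omega=(y,z,w)\in H^3$, put $\Omega u=Bu\times Cu\times Du$ and
$$\Phi(u,\omega)=u-gu+P_{K(w)}\big[gu-\rho\,(hgu-N(Au,y,z)+f)\big].$$
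The variational characterization of the projection gives the first lemma.

**Lemma 3.1.** (see [10, Lemma 3.2]) *The pair $(u,\omega)$ solves (2.1) if and only if $\omega\in\Omega u$ and $u=\Phi(u,\omega)$.*

The next lemma is a quantitative form of Michael's finite-dimensional selection theorem [12]. We prove it because the constant matters.

**Lemma 3.2.** *Let $\Sigma$ be a finite polyhedron of dimension at most $j$, where $0\le j\le k-1$. Let $E:\Sigma\to CB(Y)$ be continuous for $\mathcal H$ and of class $(k,c)$ with radius $r$. Suppose that $y:\Sigma\to Y$ is continuous, $d(y(s),E(s))<a$ on $\Sigma$, and $c^ja<r$. Then $E$ has a continuous selection $\bar y$ with $\|\bar y(s)-y(s)\|<c^ja$ on $\Sigma$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. Let $j\ge1$. We first prove an approximate statement.

$(*)$ For each $\varepsilon>0$ there is a continuous $\hat y:\Sigma\to Y$ with $\|\hat y(s)-y(s)\|<c^ja$ and $d(\hat y(s),E(s))<\varepsilon$ on $\Sigma$.

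By compactness, $d(y(s),E(s))<a'$ on $\Sigma$ for some $a'<a$. Choose $\nu>0$ with $a'+3\nu<a$ and $2c^j\nu<\varepsilon$. Subdivide $\Sigma$ so that $y$ and $E$ oscillate by less than $\nu$ on each simplex. By induction, $E$ has a continuous selection $y'$ on the $(j-1)$-skeleton with $\|y'-y\|<c^{j-1}a'$.

Let $\Delta$ be a $j$-simplex and $s_0\in\Delta$. Apply the induction hypothesis on $\partial\Delta$ to $y'$ and the constant mapping $E(s_0)$. It gives a continuous $y'':\partial\Delta\to E(s_0)$ with $\|y''-y'\|<c^{j-1}\nu$. On $\partial\Delta$ both $y'$ and $y''$ take values in $U(y(s_0),a'')$, where $a''=c^{j-1}(a'+2\nu)<r$.

Since $\partial\Delta$ is a sphere of dimension $j-1\le k-2$, the map $y''$ extends to a continuous map of $\Delta$ into $E(s_0)\cap U(y(s_0),ca'')$. Define $\hat y$ by this extension on a smaller concentric copy of $\Delta$, and by the linear homotopy from $y'$ to $y''$ on the remaining collar. Then on $\Delta$
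$$\|\hat y(s)-y(s)\|<ca''+\nu<c^ja,\qquad d(\hat y(s),E(s))<c^{j-1}\nu+\nu<\varepsilon .$$
These maps agree with $y'$ on the skeleton, which proves $(*)$.

Now choose positive numbers $a_0=a',a_1,a_2,\dots$ with $\sum a_n<a$. Starting from $y_0=y$, repeated use of $(*)$ gives continuous maps with $\|y_{n+1}-y_n\|<c^ja_n$ and $d(y_{n+1}(s),E(s))<a_{n+1}$. Their uniform limit is the required selection. □

**Lemma 3.3.** *Let $G:S^{k-1}\times Y\to CB(Y)$ be continuous for $\mathcal H$, of class $(k,c)$ with radius $r$, and H-Lipschitz in the second variable with constant $\theta>0$. Put $\chi=c^{k-1}$ and suppose that $\chi\theta<1$. Let $y_0:S^{k-1}\to Y$ be continuous with $d(y_0(s),G(s,y_0(s)))<a$ for all $s$, where $\chi a<r$. Then there is a continuous $y:S^{k-1}\to Y$ with*
$$y(s)\in G(s,y(s)),\qquad \|y(s)-y_0(s)\|\le\frac{\chi a}{1-\chi\theta}\quad\text{for all }s.$$

*Proof.* Suppose that $y_n$ is continuous and $d(y_n(s),G(s,y_n(s)))<(\chi\theta)^na$. Lemma 3.2 gives a continuous selection $y_{n+1}(s)\in G(s,y_n(s))$ with $\|y_{n+1}(s)-y_n(s)\|<\chi(\chi\theta)^na$. Hence
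$$d(y_{n+1}(s),G(s,y_{n+1}(s)))\le\theta\|y_{n+1}(s)-y_n(s)\|<(\chi\theta)^{n+1}a .$$
The sequence converges uniformly. Its limit has both properties, because the values of $G$ are closed. □

For sharpness we use a Lipschitz, higher-dimensional version of the classical "circle with a moving gap", an example going back to Strother [19].

**Lemma 3.4.** *Let $V\subset H$ be a subspace of dimension $k+1$, let $S$ be its unit sphere, and let $L>1$. There is a mapping $T:V\to CB(H)$ of class $(k,1)$ with H-Lipschitz constant $L$, whose values are compact subsets of $S$, and which has no fixed point.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $\varepsilon+(1-\varepsilon)^{-1}\le L$. Put $T0=S$ and, for $v\ne0$,
$$Tv=\{y\in S:\angle(y,v)\ge a(v)\},\qquad a(v)=\varepsilon\min\{1,(\|v\|-1+\varepsilon)_+\}.$$
Since $a=\varepsilon^2>0$ on $S$, there is no fixed point.

On the closed ball of radius $1-\varepsilon$ the mapping $T$ is constant. Suppose that a segment $[v,v']$ avoids the interior of this ball. Then $\angle(v,v')\le\|v-v'\|/(1-\varepsilon)$. A point $y\in Tv\setminus Tv'$, moved along a great circle away from the direction of $v'$, reaches $Tv'$ after an arc of length
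$$a(v')-\angle(y,v')\le a(v')-a(v)+\angle(v,v')\le L\|v-v'\|.$$
By symmetry, $\mathcal H(Tv,Tv')\le L\|v-v'\|$. Every segment splits into at most three segments of these two kinds, so the estimate holds on $V$.

A nonempty intersection of $Tv$ with an open ball of $H$ has the form $X=S\setminus(O\cup Z)$. Here $O$ is empty or an open cap, and $Z$ is empty, a point or a closed cap. If $O$ or $Z$ is empty, then $X$ is $S$ or is homeomorphic to a ball. Let both be nonempty.

If $Z$ meets $\overline O$, project stereographically from a common point $p$. The images of $S\setminus Z$ and $S\setminus(O\cup\{p\})$ are balls, half-spaces or $\mathbb R^k$. Thus $X$ is homeomorphic to a convex set.

If $Z\cap\overline O=\emptyset$, project from the centre of $Z$. The image of $X$ is an open convex set from which an open ball, with closure inside that set, has been removed. It deformation retracts radially onto a sphere of dimension $k-1$.

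In every case $X$ is $(k-2)$-connected. □

The following algorithm is designed for $H_0=e^\perp$, where $e$ is a unit vector.

**Algorithm 3.1.** Fix $\rho>0$ and $\lambda\in(0,1)$. Choose any $u_0\in H$ and $\omega_0\in\Omega u_0$. For $n\ge0$ put
$$d_n=\Phi(u_n,\omega_n)-u_n,\qquad u_{n+1}=u_n+P_0d_n+\lambda\langle d_n,e\rangle e .\tag{3.1}$$
Then choose $\omega_{n+1}=(y_{n+1},z_{n+1},w_{n+1})\in\Omega u_{n+1}$ with
$$\|y_{n+1}-y_n\|\le\Big(1+\frac1{n+1}\Big)\mathcal H(Bu_n,Bu_{n+1}),\tag{3.2}$$
and with the same inequality for $z_n$, $C$ and for $w_n$, $D$.

**Remark 3.1.** Rule (3.2) is the Nadler selection used in [10, Algorithm 3.1]. The only change is that the relaxation parameter $\lambda$ acts in the direction $e$ alone. Remark 3.2 shows that the change matters.

We now prove the fixed point principle.

**Theorem 3.1.** *Let $Q=\{t\in\mathbb R^k:|t|\le R\}$ with $R>0$. Let $G:Q\times Y\to CB(Y)$ be of class $(k,c)$ and satisfy*
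$$\mathcal H(G(t,y),G(t',y'))\le L|t-t'|+\theta\|y-y'\|,$$
*where $L$ is arbitrary and $c^{k-1}\theta<1$. Let $\Psi:Q\times Y\to\mathbb R^k$ be continuous, and suppose that*
$$\langle\Psi(t,y),t\rangle\ge0\quad\text{whenever }|t|=R\text{ and }y\in G(t,y).\tag{3.3}$$
*Then there is $(t,y)\in Q\times Y$ with $y\in G(t,y)$ and $\Psi(t,y)=0$.*

*Proof.* We may take $L,\theta>0$. Let $r$ be the radius in Definition 2.2, and put $\chi=c^{k-1}$ and $M=1+2\chi L/(1-\chi\theta)$.

Let $\mathcal X$ be the set of pairs $x=(a,y)$ with $a\in[0,R]$ and $y:S^{k-1}\to Y$ continuous. It is convex, and it is complete for the metric $|a-a'|+\|y-y'\|_\infty$. Define
$$\mathcal F=\{(a,y):y(s)\in G(as,y(s))\text{ for all }s\},\qquad \mathcal O=\{(a,y):\Psi(as,y(s))\ne0\text{ for all }s\}.$$
The set $\mathcal F$ is closed. The set $\mathcal O$ is open, because $S^{k-1}$ is compact.

Suppose that the conclusion fails. Then $\mathcal F\subset\mathcal O$, so the continuous function
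$$m(x)=\min\{r,\ d(x,\mathcal X\setminus\mathcal O)\}$$
is positive on $\mathcal F$. Here the distance to the empty set is $\infty$.

By Nadler's theorem [13], the contraction $G(0,\cdot):Y\to CB(Y)$ has a fixed point. Regarding it as a constant map $y_0$, we get $x_0=(0,y_0)\in\mathcal F$. Given $x_n=(a_n,y_n)\in\mathcal F$ with $a_n<R$, put
$$h_n=\min\Big\{R-a_n,\ \frac{m(x_n)}{2M}\Big\},\qquad a_{n+1}=a_n+h_n .$$
Then $d(y_n(s),G(a_{n+1}s,y_n(s)))<2Lh_n$ for all $s$, and $2\chi Lh_n<r$. Lemma 3.3 gives $x_{n+1}=(a_{n+1},y_{n+1})\in\mathcal F$ with
$$d(x_{n+1},x_n)\le Mh_n\le\tfrac12m(x_n).\tag{3.4}$$
In particular, the segment $[x_n,x_{n+1}]$ lies in $\mathcal O$.

We claim that $a_n=R$ after finitely many steps. Otherwise $h_n=m(x_n)/(2M)$ for every $n$, and $\sum h_n\le R$. By (3.4), $x_n$ converges to some $x\in\mathcal F$. Then $m(x)=\lim 2Mh_n=0$, which is impossible.

Thus a polygonal path in $\mathcal O$ joins $(0,y_0)$ to some $(R,y_n)\in\mathcal F$. It gives a homotopy in $\mathbb R^k\setminus\{0\}$ from a constant map to the map $s\mapsto\Psi(Rs,y_n(s))$. By (3.3), the linear homotopy from the latter map to the inclusion $s\mapsto s$ also avoids $0$. Hence the inclusion $S^{k-1}\subset\mathbb R^k\setminus\{0\}$ is null-homotopic, contrary to Brouwer's theorem. For $k=1$ the contradiction is that $-1$ and $1$ lie in different components. □

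**Corollary 3.1.** *Let $T:H\to CB(H)$ be H-Lipschitz, of class $(k,c)$, and have bounded range. If $T$ has an H-Lipschitz constant less than $c^{1-k}$ along a closed subspace $H_0$ of codimension $k$, then $T$ has a fixed point. In particular, every H-Lipschitz mapping $H\to CB(H)$ with bounded range that is a contraction along a closed hyperplane has a fixed point.*

*Proof.* Identify $H_0^\perp$ with $\mathbb R^k$, and let $R>0$ bound the range. Apply Theorem 3.1 to $G(t,y)=T(t+P_0y)$ and $\Psi(t,y)=t-P_1y$. □

The codimension cannot be raised to $k+1$. Indeed, the mapping $T\circ P_V$ obtained from Lemma 3.4 is constant along $V^\perp$ and has no fixed point.

**Theorem 3.2.** *Let $H_0$ be a closed subspace of finite codimension $k\ge1$. Assume the following.*

*(i) All the sets $K(w)$ lie in one bounded set, and $\|P_{K(w)}x-P_{K(w')}x\|\le\mu\|w-w'\|$ for all $w,w',x\in H$.*

*(ii) The mapping $h$ is Lipschitz with constant $q$, and $N$ is Lipschitz in its three arguments with constants $\sigma,\eta,\zeta$.*

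*(iii) On $H$, with arbitrary constants, $g$ is Lipschitz and strongly monotone, $A$ is Lipschitz, and $B,C,D$ are H-Lipschitz.*

*(iv) Along $H_0$, $g$ is Lipschitz with constant $p$ and strongly monotone with constant $\delta$, $A$ is Lipschitz with constant $\alpha$ and relaxed Lipschitz with constant $\tau$, and $B,C,D$ have H-Lipschitz constants $\beta,\gamma,\xi$.*

*Let $B,C,D$ be of class $(k,c)$. Suppose that for some $\rho>0$ the real numbers*
$$\theta_0=2\sqrt{1-2\delta+p^2}+\sqrt{1-2\rho\tau+\rho^2\sigma^2\alpha^2}+\rho qp,\qquad \theta_1=\mu\xi+\rho(\eta\beta+\zeta\gamma)$$
*satisfy*
$$\theta_0+c^{k-1}\theta_1<1.\tag{3.5}$$
*Then (2.1) has a solution for every $f\in H$.*

If $k=1$ or $c=1$, then (3.5) is exactly the inequality $\theta<1$ in the proof of [10, Theorem 3.1], with the constants in (iv) now measured only along $H_0$.

*Proof.* Since (3.5) is strict, we may assume $\beta,\gamma,\xi>0$. Give $Y=H^3$ the norm
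$$\|(y,z,w)\|=\max\{\|y\|/\beta,\ \|z\|/\gamma,\ \|w\|/\xi\}.$$
Its open balls are products of open balls, so $\Omega$ is of class $(k,c)$.

For $u-u'\in H_0$, expanding the squares gives, as in [10],
$$\|u-u'-(gu-gu')\|\le\sqrt{1-2\delta+p^2}\,\|u-u'\|,$$
$$\|u-u'+\rho(N(Au,y,z)-N(Au',y,z))\|\le\sqrt{1-2\rho\tau+\rho^2\sigma^2\alpha^2}\,\|u-u'\|.$$
Projections are nonexpansive, so $\Phi(\cdot,\omega)$ has Lipschitz constant $\theta_0$ along $H_0$. By (i) and (ii), $\Phi(u,\cdot)$ has Lipschitz constant $\theta_1$.

For general $u,u'$ we pass through the point $u+P_0(u'-u)$ and use (iii). This gives a constant $M$, independent of $f$, such that
$$\|\Phi(u,\omega)-\Phi(u',\omega')\|\le\theta_0\|P_0(u-u')\|+M\|P_1(u-u')\|+\theta_1\|\omega-\omega'\|,\tag{3.6}$$
$$\max\Big\{\frac{\mathcal H(Bu,Bu')}{\beta},\frac{\mathcal H(Cu,Cu')}{\gamma},\frac{\mathcal H(Du,Du')}{\xi}\Big\}\le\|P_0(u-u')\|+M\|P_1(u-u')\|.\tag{3.7}$$
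The left side of (3.7) bounds $\mathcal H(\Omega u,\Omega u')$.

Let $\delta_0>0$ and $p_0$ be the monotonicity and Lipschitz constants of $g$ on $H$. The vector $u-\Phi(u,\omega)$ is $gu$ minus a point of $K(w)$. Hence, by (i), there is $M_0>0$ with
$$\langle u-\Phi(u,\omega),u\rangle\ge\delta_0\|u\|^2-M_0\|u\|,\qquad \|u-\Phi(u,\omega)\|\le p_0\|u\|+M_0 .\tag{3.8}$$

For $t\in H_0^\perp\cong\mathbb R^k$ and $\omega\in Y$, the contraction $v\mapsto P_0\Phi(t+v,\omega)$ of $H_0$ has a unique fixed point $v(t,\omega)$. By (3.6),
$$\|v(t,\omega)-v(t',\omega')\|\le\frac{M|t-t'|+\theta_1\|\omega-\omega'\|}{1-\theta_0}.$$
Put
$$u(t,\omega)=t+v(t,\omega),\qquad G(t,\omega)=\Omega\,u(t,\omega),\qquad \Psi(t,\omega)=u(t,\omega)-\Phi(u(t,\omega),\omega).$$
By (3.7) and (3.5), $G$ satisfies the hypotheses of Theorem 3.1 with $\theta=\theta_1/(1-\theta_0)$.

The map $\Psi$ is continuous and takes values in $H_0^\perp$. Therefore $\langle\Psi(t,\omega),t\rangle=\langle\Psi(t,\omega),u(t,\omega)\rangle$. Since $\|u(t,\omega)\|\ge|t|$, inequality (3.8) gives (3.3) with $R=M_0/\delta_0$. Theorem 3.1 and Lemma 3.1 now yield a solution. □

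The next proof uses an invariant cone, an idea familiar from the theory of inertial manifolds [11].

**Theorem 3.3.** *Let $H_0=e^\perp$, and assume (i)–(iv) of Theorem 3.2 and $\theta_0+\theta_1<1$. The values of $B,C,D$ may be arbitrary members of $CB(H)$. Then there is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0)$, every $f\in H$, every starting point and all choices allowed by (3.2), Algorithm 3.1 satisfies $\sum_n\|d_n\|<\infty$, and $(u_n,y_n,z_n,w_n)$ converges strongly to a solution of (2.1).*

*Proof.* We keep the notation of the preceding proof. Fix $\vartheta\in(\theta_0+\theta_1,1)$, and choose $n_0$ with $\theta_0+(1+\frac1{n_0+1})\theta_1\le\vartheta$. Let $\lambda$ be so small that $\varepsilon=\sqrt\lambda$ satisfies
$$\vartheta+(2M+1)\varepsilon\le1-\varepsilon,\qquad \lambda p_0^2<\delta_0 .\tag{3.9}$$
Write $\Phi_n=\Phi(u_n,\omega_n)$, $a_n=\langle d_n,e\rangle$ and $b_n=\|P_0d_n\|$. By (3.1), (3.2), (3.6) and (3.7),
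$$\|\Phi_{n+1}-\Phi_n\|\le\vartheta b_n+2M\lambda|a_n|\qquad(n\ge n_0).$$
Moreover, (3.1) gives $d_{n+1}-a_ne=\Phi_{n+1}-\Phi_n-\lambda a_ne$. Taking components and using (3.9), we obtain for $n\ge n_0$
$$\max\{b_{n+1},|a_{n+1}-a_n|\}\le\vartheta b_n+(2M+1)\lambda|a_n|\le(1-\varepsilon)\max\{b_n,\varepsilon|a_n|\}.\tag{3.10}$$

*Case 1: $b_n>\varepsilon|a_n|$ for all $n\ge n_0$.* By (3.10), $b_n$ decays geometrically, and therefore so does $|a_n|$. Thus $\sum\|d_n\|<\infty$.

*Case 2: $b_{n_1}\le\varepsilon|a_{n_1}|$ for some $n_1\ge n_0$.* Whenever $n\ge n_0$ and $b_n\le\varepsilon|a_n|$, inequality (3.10) gives
$$|a_{n+1}-a_n|\le\varepsilon|a_n|,\qquad b_{n+1}\le\varepsilon(1-\varepsilon)|a_n|\le\varepsilon|a_{n+1}|.$$
Hence $b_n\le\varepsilon|a_n|$ for all $n\ge n_1$, and $a_n$ does not change sign after $n_1$.

Put $W_n=\lambda^{-1}\langle u_n,e\rangle^2+\|P_0u_n\|^2$, so that $\|u_n\|^2\le W_n\le\lambda^{-1}\|u_n\|^2$. For $n\ge n_1$, (3.1) and (3.8) give
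$$W_{n+1}-W_n=2\langle u_n,d_n\rangle+\lambda a_n^2+b_n^2\le-2\delta_0\|u_n\|^2+2M_0\|u_n\|+2\lambda(p_0\|u_n\|+M_0)^2 .$$
By (3.9), the right side is bounded above, and it is negative when $W_n$ is large. So $\{W_n\}$ and $\{u_n\}$ are bounded.

The numbers $\lambda a_n=\langle u_{n+1}-u_n,e\rangle$ thus have bounded partial sums and are eventually of one sign. Therefore $\sum|a_n|<\infty$, and again $\sum\|d_n\|<\infty$.

In both cases (3.1), (3.2) and (3.7) show that $\{u_n\}$ and $\{\omega_n\}$ are Cauchy sequences. Let $u$ and $\omega$ be their limits. Since $\Omega$ is H-Lipschitz with closed values, $\omega\in\Omega u$. Since $d_n\to0$, we have $u=\Phi(u,\omega)$. Lemma 3.1 finishes the proof. □

**Corollary 3.2.** *Let $K\in CC(H)$ be bounded, let $F:H\to H$ be Lipschitz, and let $B:H\to CB(H)$ be H-Lipschitz and of class $(k,c)$. Suppose that, along a closed subspace of codimension $k$, $F$ is strongly monotone with constant $\tau$ and $B$ has H-Lipschitz constant $\beta<c^{1-k}\tau$. Then (2.2) has a solution. If $k=1$, Algorithm 3.1 converges strongly to a solution when first $\rho$ and then $\lambda$ are chosen small enough.*

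*Proof.* Here $\delta=p=\sigma=\eta=1$ and $q=\zeta=\mu=0$. Thus
$$\theta_0+c^{k-1}\theta_1=1-\rho(\tau-c^{k-1}\beta)+O(\rho^2)<1$$
for small $\rho>0$. Apply Theorems 3.2 and 3.3. □

We can now determine the thresholds announced in the introduction.

**Theorem 3.4.** *Let $K\in CC(H)$ be bounded, and let $F$ be a bounded, self-adjoint, strongly monotone linear operator with min-max values $\Lambda_j$ relative to $K$. Let $k\ge1$ and $\beta>0$. Consider mappings $B:H\to CB(H)$ of class $(k,1)$ with $\mathcal H(Bu,Bv)\le\beta\|u-v\|$ for all $u,v\in H$.*

*(a) If $\beta<\Lambda_{k+1}$, then (2.2) is solvable for every such $B$.*

*(b) If $\beta=\Lambda_{k+1}$, then (2.2) is solvable for every such $B$ with compact values.*

*(c) If $\beta>\Lambda_{k+1}$, then (2.2) has no solution for some such $B$ with compact values and bounded range.*

*In particular, (2.2) is solvable for all compact-valued mappings with H-Lipschitz constant $\beta$ if and only if $\beta\le\Lambda_2$.*

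*Proof.* After translating $K$ and $B$, we may assume $0\in K$, so that $K\subset H_K$. Let $\Pi$ be the orthogonal projection onto $H_K$, and put $F_K=\Pi F|_{H_K}$. For $\tau>0$, let $V_\tau$ be the spectral subspace of $F_K$ for $[0,\tau]$. Definition 2.3 shows that
$$\dim V_\tau\le k\ \text{ if }\tau<\Lambda_{k+1},\qquad \dim V_\tau\ge k+1\ \text{ if }\tau>\Lambda_{k+1}.\tag{3.11}$$

(a) Choose $\tau\in(\beta,\Lambda_{k+1})$. Problem (2.2) is unchanged if $F$ is replaced by $\Pi F\Pi+\tau(I-\Pi)$. This operator is strongly monotone with constant $\tau$ along $V_\tau^\perp$. By (3.11), it is therefore so along a closed subspace of some codimension $k'$ with $1\le k'\le k$. Since $B$ is of class $(k',1)$, Corollary 3.2 applies.

(b) Applying (a) to $F+n^{-1}I$, we find $u_n\in K$ and $y_n\in Bu_n$ with
$$\langle Fu_n+n^{-1}u_n-y_n,\;v-u_n\rangle\ge0\quad\text{for all }v\in K.\tag{3.12}$$
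Both sequences are bounded. Along a subsequence, $u_n\rightharpoonup u\in K$, $y_n\rightharpoonup y$, $\|u_n-u\|\to a$ and $\|y_n-y\|\to b$.

Since $Bu$ is compact, there are $z_n\in Bu$ with $\|y_n-z_n\|\le\beta\|u_n-u\|$, and we may assume $z_n\to z\in Bu$. Hence
$$b^2+\|y-z\|^2=\lim\|y_n-z\|^2\le\beta^2a^2.\tag{3.13}$$
For $0<\tau<\beta$ and $x\in H_K$ we have $\langle Fx,x\rangle\ge\tau(\|x\|^2-\|P_{V_\tau}x\|^2)$, and $V_\tau$ is finite-dimensional. It follows that
$$\liminf\,\langle F(u_n-u),u_n-u\rangle\ge\beta a^2 .$$
Passing to the limit in (3.12) therefore gives
$$\langle Fu-y,v-u\rangle\ge\liminf\,\langle Fu_n-y_n,u_n-u\rangle\ge a(\beta a-b)\ge0\quad\text{for all }v\in K.$$
The choice $v=u$ shows that $a=0$ or $b=\beta a$. In either case (3.13) forces $y=z\in Bu$. Thus $(u,y)$ solves (2.2).

(c) Choose $\Lambda_{k+1}<\tau<\beta'<\beta$. By (3.11), there is a subspace of $H_K$ of dimension $k+1$ on which $\|F_Kx\|\le\tau\|x\|$. The operator $F_K$ is invertible, so $F_K(\operatorname{span}(K-K))$ is dense in $H_K$. A small perturbation of a basis gives a subspace $V\subset F_K(\operatorname{span}(K-K))$ of dimension $k+1$ on which $\|F_Kx\|\le\beta'\|x\|$.

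The finite-dimensional space $F_K^{-1}V$ lies in the space of directions of some polytope contained in $K$. Let $u^*$ be a relative interior point of this polytope. Then there is $\varepsilon>0$ with
$$u^*+F_K^{-1}x\in K\quad\text{for all }x\in V,\ \|x\|\le\varepsilon .$$
The operator $J=P_VF\Pi$ satisfies $\|J\|=\|\Pi FP_V\|\le\beta'$. Take $T$ from Lemma 3.4 with $L=\beta/\beta'$, and put
$$Bu=Fu^*+\varepsilon\,T\big(\varepsilon^{-1}J(u-u^*)\big).$$
This mapping is of class $(k,1)$, has compact values and bounded range, and has H-Lipschitz constant $\beta$.

Suppose that $(u,y)$ solves (2.2). Then $y=Fu^*+x$ with $x\in V$ and $\|x\|=\varepsilon$. The point $u'=u^*+F_K^{-1}x$ lies in $K$ and satisfies $\Pi(Fu'-y)=0$. Taking $v=u'$ in (2.2), we get $\langle F(u-u'),u-u'\rangle\le0$, so $u=u'$.

Consequently $J(u-u^*)=x$. The relation $y\in Bu$ now reads $x/\varepsilon\in T(x/\varepsilon)$, which contradicts Lemma 3.4. □

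Without constraints, symmetry is unnecessary and singular values take the place of the $\Lambda_j$.

**Theorem 3.5.** *Let $\dim H>k\ge1$ and $\beta>0$. Let $J$ be a bounded linear operator on $H$, and put*
$$s_{k+1}=\sup_{\dim V=k+1}\ \min_{v\in V,\ \|v\|=1}\|Jv\|.$$
*If $\beta s_{k+1}<1$, then $u\in J(Bu)$ has a solution for every $B:H\to CB(H)$ of class $(k,1)$ with bounded range and H-Lipschitz constant $\beta$. If $\beta s_{k+1}>1$, it has no solution for some such $B$.*

*Proof.* In the first case choose $s>s_{k+1}$ with $\beta s<1$. The spectral subspace of $J^*J$ for $[s^2,\infty)$ has dimension at most $k$. Hence $B\circ J$ has H-Lipschitz constant $\beta s$ along a closed subspace of codimension $k$. Corollary 3.1 gives $y\in B(Jy)$, and $u=Jy$ is a solution.

In the second case there are $\beta'\in(0,\beta)$ and a subspace $V$ of dimension $k+1$ on which $\|v\|\le\beta'\|Jv\|$. The operator $J'=(J|_V)^{-1}P_{JV}$ maps $H$ into $V$ and has norm at most $\beta'$. Let $B=T\circ J'$, with $T$ from Lemma 3.4 and $L=\beta/\beta'$. If $u=Jy$ with $y\in Bu$, then $y\in V$ and $J'u=y$. So $y\in Ty$, which is impossible. □

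For example, let $J$ be the inverse of the Dirichlet Laplacian on $L^2$ of a bounded domain. For perturbations with arbitrary nonempty closed values and bounded range, the critical H-Lipschitz constant for $-\Delta u\in Bu$ is the second Dirichlet eigenvalue.

**Remark 3.2.** Relaxing all directions equally does not give Theorem 3.3. Let $K$ be the unit disc of $\mathbb R^2$ and
$$F=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad B=\begin{pmatrix}5&-5\\5&5\end{pmatrix},$$
so that $\beta=5\sqrt2<\Lambda_2=9$. The matrix $E=F-B$ has eigenvalues $\pm3i$, so $0$ is the only solution of (2.2). The scheme of [10] is
$$u_{n+1}=(1-\lambda)u_n+\lambda P_K(u_n-\rho Eu_n).$$
It maps nonzero points to nonzero points, because $u$ and $Eu$ are independent for $u\ne0$. Near $0$ it is the linear map $I-\lambda\rho E$, whose eigenvalues both have modulus greater than $1$. It therefore fails to converge for every $u_0\ne0$, $\lambda\in(0,1]$ and $\rho>0$. By Corollary 3.2, Algorithm 3.1 with $e=(1,0)$ and suitable parameters converges from every point.

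**Remark 3.3.** Some boundedness is needed. If $K=H$ and $Fe=\Lambda_1e$ with $\|e\|=1$, then (2.2) has no solution for $Bu=\{\Lambda_1\langle u,e\rangle e+e\}$, whose Lipschitz constant is $\Lambda_1$. Also, connectedness of the values themselves does not raise the threshold above $\Lambda_2$: for $k=1$ the values in Lemma 3.4 are arcs and circles.

**Remark 3.4.** Theorem 3.4 does not decide the endpoint $\beta=\Lambda_{k+1}$ for noncompact values. For nonlinear or nonsymmetric $F$, and for the full problem (2.1), our conditions are sufficient and are not claimed to be necessary. The algorithm covers $k=1$ only.
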